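# Learning Dominant-Strategy Auctions Has Doubly Exponential Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auctions are increasingly designed from data, and a seller who deploys one wants honest bidding to be exactly optimal for every bidder. In this paper, we study how many samples are needed to learn a dominant-strategy truthful auction whose revenue is within $\epsilon$ of the best such auction, for $n$ independent additive bidders and $m$ items. Earlier learners for this problem relax either truthfulness or the benchmark, and no finite bound was known. We show that $2^{2^{O(n^2m^3/\epsilon^2)}}$ samples suffice. The main step is that every truthful auction can be replaced, at a small loss, by a truthful Lipschitz auction whose Lipschitz constant does not depend on the distribution. We then show that two exponentials are necessary: $2^{2^{m^{\Omega(1)}}}$ samples are required already for two bidders and $\epsilon=1$, when the values of one bidder may be correlated across items. The same arguments show that a doubly exponentially small incentive error can always be removed at a small loss of revenue, and that a larger one sometimes cannot.

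## 1 Introduction

In sample-based auction design, a seller observes independent draws from the unknown distribution of the bidders' values and must choose an auction for a fresh draw. Her performance is the difference between her expected revenue and that of a seller who knows the distribution. For a single item, optimal auctions have an explicit form [1], and the number of samples is known up to logarithmic factors [2, 3].

With several items, no such description is available. Near-optimal revenue can still be learned by rounding values to a grid and optimizing on the grid [4, 5], but the result is only approximately truthful. With one bidder, a small change of prices removes the error. With several bidders, each correction changes the items that one bidder demands, and the corrected demands may exceed the supply. Exact truthfulness with several bidders and items was left open in [4]. For dominant strategies, to our knowledge, it was not known whether any finite number of samples suffices.

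In this paper, we answer this question for independent bidders. For every fixed $n\ge2$ and $\epsilon\in(0,1]$, the sample complexity is
$$2^{2^{m^{\Theta(1)}}}.$$
By comparison, a singly exponential number of samples suffices if incentives may be violated by $\epsilon$.

Specifically, Section 2 presents the learner, which maximizes empirical revenue over truthful Lipschitz auctions. Section 3 proves the upper bound, which also applies when all item values are independent. It further shows that the optimal dominant-strategy revenue is uniformly continuous in the distribution. Section 4 gives the lower bound. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $V=[0,1]^m$. A profile is $v=(v_i,v_{-i})\in V^n$. The probability simplex on $\{0,\dots,m\}$ is $\Delta$, and its vertices are $\mathbf e_0,\dots,\mathbf e_m$. Lipschitz constants refer to the $\ell_1$ norm on the domain.

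### 1.1 Dominant-strategy auction learning problem

**Auction model.** A *rule* is a Borel map $(x,p)$ that gives bidder $i$ an allocation $x_i(v)\in[0,1]^m$ and charges her $p_i(v)\in[0,\langle v_i,x_i(v)\rangle]$. Here $x_{ij}$ is the probability that she receives item $j$. An *auction* is a rule that respects the supply:
$$\sum_i x_{ij}(v)\le1\qquad\text{for all }v\text{ and }j.\tag{1}$$

**Incentive constraint.** Let $u_i(v)=\langle v_i,x_i(v)\rangle-p_i(v)$. A rule is *$\gamma$-truthful* if, for all $i$, $v$ and $z\in V$,
$$u_i(v)\ge\langle v_i,x_i(z,v_{-i})\rangle-p_i(z,v_{-i})-\gamma.\tag{2}$$
It is *truthful* if this holds with $\gamma=0$.

**Revenue.** For a distribution $D$ on $V^n$, let $\mathrm{Rev}_D(M)=\mathbb E_D\sum_ip_i(v)$. Let $\mathrm{OPT}(D)$ be its supremum over truthful auctions. The total payment in an auction lies in $[0,m]$.

**Goal.** A learner maps $N$ independent profiles drawn from $D$ to a truthful auction $\widehat M$. The sample complexity $N(n,m,\epsilon)$ is the least $N$ for which some learner guarantees
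$$\mathbb E\,\mathrm{Rev}_D(\widehat M)\ge\mathrm{OPT}(D)-\epsilon$$
for every $D$ satisfying Assumption 1 below.

### 1.2 Related Works

The closest work is that of Gonczarowski and Weinberg [4]. For independent items, they learn an approximately truthful, near-optimal auction from polynomially many samples. They obtain exact truthfulness for one bidder or one item. Brustle, Cai and Daskalakis [5] extend approximate truthfulness to dependent items. Dughmi, Han and Nisan [6] prove a singly exponential lower bound for one buyer with correlated values.

A second line of work keeps exact truthfulness but competes with a restricted class, or with a constant fraction of the optimum [7, 8, 9]. Neural auctions can be approximately [10] or exactly [11] truthful, and dual certificates bound their suboptimality on particular distributions [12]. For Bayesian truthfulness, small incentive errors can be removed by matching bidders to surrogates [13, 14]. That matching averages over the other bidders' values, so it does not give dominant strategies. The two benchmarks are also different [15, 16].

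Our proofs use several known devices. Distribution-preserving resampling appears in [17]. Lemma 2 is an energy-increment regularity lemma in the style of [18, 19]. Lemma 3 combines price nudging [20], mixing with a strictly truthful rule [21], and the truthful exponential mechanism [22]. We restore feasibility by shrinking toward the origin, as is done for safe linear bandits in [23]. The lower bound uses Reed–Solomon codes and the polynomial designs of [24].

## 2 A Lipschitz-ERM Algorithm

A truthful auction can depend arbitrarily on the low-order digits of the bids, so empirical revenue maximization over all truthful auctions overfits. Our learner restricts the search to auctions with a bounded Lipschitz constant.

### 2.1 Model Assumptions

**Assumption 1 (Independent bidders).** $D=D_1\times\dots\times D_n$, where each $D_i$ is an arbitrary Borel distribution on $V$.

We assume no density, no regularity, and no independence across items.

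### 2.2 Lipschitz auctions

For a pair $(x,p)$, collect the outcome of bidder $i$ in the *outcome vector*
$$\phi_i=(-p_i/m,\ x_{i1},\dots,x_{im})\in[-1,1]^{m+1},$$
with coordinates $0,\dots,m$. The pair is *$L$-Lipschitz* if every coordinate of every $\phi_i$ is. Let $\mathcal M_L$ be the set of truthful $L$-Lipschitz auctions. It is compact in the uniform norm by the Arzelà–Ascoli theorem.

For $\epsilon\in(0,1]$, define
$$\eta=\frac{\epsilon}{6nm},\qquad K=\Big\lceil\frac{m+1}{\eta^2}\Big\rceil,\qquad L_k=\Big\lceil\frac{10m}{\eta}\Big\rceil^{20^k},\qquad L(\epsilon)=L_K.\tag{3}$$

> **Algorithm 1: Lipschitz-ERM**
>
> 1. Set $L=L(\epsilon/3)$.
> 2. Let $\widehat D$ be the empirical distribution of the $N$ sampled profiles.
> 3. Return $\widehat M\in\arg\max_{M\in\mathcal M_L}\mathrm{Rev}_{\widehat D}(M)$.

The output is truthful on all of $V^n$, whatever the samples are.

## 3 Sample Complexity Analysis of Lipschitz-ERM

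### 3.1 The cost of smoothness

Let $\mathrm{OPT}_L(D)$ be the best revenue in $\mathcal M_L$. The expected loss of Algorithm 1 is
$$\underbrace{\mathrm{OPT}_L(D)-\mathbb E\,\mathrm{Rev}_D(\widehat M)}_{\text{Term I}}\ +\ \underbrace{\mathrm{OPT}(D)-\mathrm{OPT}_L(D)}_{\text{Term II}}.\tag{4}$$
Term I follows from a grid argument. The difficulty is Term II. Smoothing an auction in all bids at once preserves (1) but breaks (2). Repairing (2) for each bidder separately then breaks (1), possibly by a constant amount.

### 3.2 Restoring truthfulness

The first lemma performs the smoothing. It is the only step that uses independence.

**Lemma 1 (Averaging).** *Let Assumption 1 hold, let $h\in(0,1]$, and let $M$ be an $h$-truthful auction. There is a $(1/h)$-Lipschitz pair $(\bar x,\bar p)$ with the same revenue as $M$ that satisfies (1), and satisfies (2) with $\gamma=2mh$. Moreover, $\bar x_i\in[0,1]^m$, $\bar p_i\in[0,m]$ and $\bar p_i(0,v_{-i})\le mh$.*

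By the minimax theorem, it is enough to meet the supply and revenue requirements on average, for one weighting of these requirements at a time. A weighting may oscillate at any scale. The next lemma finds a long range of scales over which it hardly oscillates.

**Lemma 2 (Regularity).** *Let $(Z,I)$ be a random element of $V^n\times\{0,\dots,m\}$. There are $k<K$ and a map $w:V^n\to\Delta$, $L_k$-Lipschitz into $\ell_1$, such that*
$$\big|\mathbb E\langle\mathbf e_I-w(Z),\phi(Z)\rangle\big|\le\eta$$
*for every $\phi:V^n\to[-1,1]^{m+1}$ with $L_{k+1}$-Lipschitz coordinates.*

Against a Lipschitz weighting, each bidder can be repaired separately. We resolve her near-ties in the direction that the weighting prefers.

**Lemma 3 (Repair).** *Let $L\ge10m$ be an integer and let $w:V^n\to\Delta$ be $L$-Lipschitz into $\ell_1$. Let $\bar\phi_i$ be the outcome vectors given by Lemma 1 with $h=L^{-8}$. There is a truthful $L^{20}$-Lipschitz rule whose outcome vectors $\psi_i$ satisfy*
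$$\langle w(v),\psi_i(v)\rangle\le\langle w(v),\bar\phi_i(v)\rangle+4/L\qquad\text{for all }i\text{ and }v.$$

### 3.3 General upper bound

The three lemmas bound Term II. The starting auction may even be slightly untruthful.

**Theorem 1 (Lipschitz auctions are near-optimal).** *Let Assumption 1 hold and let $\epsilon\in(0,1]$. For every $(1/L(\epsilon))$-truthful auction $M$, there is $M'\in\mathcal M_{L(\epsilon)}$ with*
$$\mathrm{Rev}_D(M')\ge\mathrm{Rev}_D(M)-\epsilon.$$

The total payment of an auction in $\mathcal M_L$ is $nmL$-Lipschitz. Hence any $D$ and $D'$ satisfying Assumption 1 obey
$$|\mathrm{OPT}(D)-\mathrm{OPT}(D')|\le\epsilon+nm\,L(\epsilon)\,W_1(D,D'),$$
where $W_1$ is the Wasserstein distance. The optimal revenue is therefore uniformly continuous.

**Theorem 2 (Upper bound).** *For all $n$, $m$ and $\epsilon\in(0,1]$, Algorithm 1 shows that*
$$N(n,m,\epsilon)\le2^{2^{O(n^2m^3/\epsilon^2)}}.$$

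The two exponentials arise because a repair raises the Lipschitz constant to a fixed power, and Lemma 2 may try polynomially many scales. If the incentive and participation constraints may be violated by $\epsilon$, no repair is needed. Lemma 1 and the bound on Term I then give $(2nm/\epsilon)^{O(nm)}$ samples.

## 4 A Doubly Exponential Lower Bound

No learner can avoid the second exponential.

**Theorem 3 (Lower bound).** *There is a constant $c_0>0$ such that the following hold for all $n\ge2$ and all sufficiently large $m$.*

*(i) $N(n,m,1)\ge2^{2^{m^{c_0}}}$.*

*(ii) For some $D$ satisfying Assumption 1, a $2^{-2^{m^{c_0}}}$-truthful auction earns more than $\mathrm{OPT}(D)+1$.*

The proof builds a circuit out of incentive constraints. Each of two bidders carries a label in the low-order digits of her values. Near-optimal revenue forces the auction to test the labels for equality, and to lose revenue if a match is possible. The bidders' label sets are disjoint, so a seller who knows them loses almost nothing. A learner must first see a noticeable fraction of the labels.

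The test has $J$ levels, and each level multiplies the number of digits that it compares by about $5/4$. The gain comes from convexity. Interpolating a Lipschitz convex function on a grid of step $H$ has average error $O(H^2)$. Allocations forced at resolution $H$ therefore constrain the auction at resolution $H^2$. An error-correcting code keeps the errors from doubling at each level, and a design keeps the number of items polynomial in $J$.

## 5 Conclusions

We have shown that exactly truthful, near-optimal auctions can be learned for all independent additive bidders with bounded values. The sample complexity is doubly exponential, and our bounds agree up to the polynomial in the top exponent. Two questions remain. Our lower bound correlates the values of each bidder, so it does not determine the complexity for independent items. It also lets $m$ grow, so it does not determine the dependence on $1/\epsilon$ for a fixed number of items.

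## A Proofs of Lemmas 1, 2 and 3

### A.1 Proof of Lemma 1

For each bidder independently, partition $\mathbb R^m$ into half-open cubes of side $h$, using a uniformly random shift. Given $v_i$, draw $S_i$ from $D_i$ conditioned on the cube containing $v_i$. If that cube has mass zero, let $S_i$ be the point of $V$ nearest to its lower corner. In both cases $\|S_i-v_i\|_\infty\le h$. Define
$$(\bar x,\bar p)(v)=\mathbb E\,(x,p)(S).$$

Averaging preserves (1) and the ranges of $x$ and $p$. If $v\sim D$ then $S\sim D$, so the revenue is unchanged. Two profiles $v,v'$ fall in different cubes with probability at most $\|v-v'\|_1/h$. Each coordinate of $\phi_i$ ranges over an interval of length one, so the Lipschitz bound follows.

The law of $S_{-i}$ does not depend on bidder $i$'s report. Apply (2) for $M$ at the profile $S$, with the resampled misreport as the deviation. Replacing the value $S_i$ by $v_i$ changes the difference of the two sides by at most $mh$. Taking expectations gives (2) with $\gamma=h+mh\le2mh$. Finally, if $v_i=0$ then $p_i(S)\le\|S_i\|_1\le mh$. ∎

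### A.2 Proof of Lemma 2

Start with $k=0$ and with $w$ equal to the uniform vector, so that $\mathbb E\|\mathbf e_I-w(Z)\|_2^2<1$. Suppose that the conclusion fails for some $\phi$. After changing its sign if needed, $\mathbb E\langle\mathbf e_I-w,\phi\rangle>\eta$. Replace $w$ by the pointwise Euclidean projection of $w+\frac{\eta}{m+1}\phi$ onto $\Delta$, and increase $k$ by one.

Projection is nonexpansive and $\|\phi\|_2^2\le m+1$. Hence each update lowers $\mathbb E\|\mathbf e_I-w\|_2^2$ by more than $\eta^2/(m+1)$, and the process stops at some $k<K$.

At that point, the Lipschitz constant of $w$ into $\ell_2$ is at most $\eta(m+1)^{-1/2}\sum_{l=1}^kL_l$. Its Lipschitz constant into $\ell_1$ is therefore at most $\eta\sum_{l=1}^kL_l\le L_k$. ∎

### A.3 Proof of Lemma 3

**The rule.** Fix $i$. For $z\in V$, let $c(z)=\langle w(z,v_{-i}),\bar\phi_i(z,v_{-i})\rangle\in[-1,1]$, and define
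$$\begin{aligned}
Y(z)&=(1-\tfrac1L)\,\bar x_i(z,v_{-i})+\tfrac1L z,\\
\Pi(z)&=(1-\tfrac1L)\,\bar p_i(z,v_{-i})+\tfrac1{2L}\|z\|_2^2+L^{-6}c(z),\\
G(z;v)&=\langle v_i,Y(z)\rangle-\Pi(z).
\end{aligned}$$
As a function of $(z,v)$, $G$ has Lipschitz constant at most $2mL^8+1+L^{-6}(L+L^8)\le L^9$.

Let $\mathcal Z=\{0,L^{-17},2L^{-17},\dots,1\}^m$ and
$$U(v)=L^{-10}\log\sum_{z\in\mathcal Z}\exp\big(L^{10}G(z;v)\big).$$
Below, $\mathbb E$ refers to $z\in\mathcal Z$ drawn with probability proportional to its summand. Give bidder $i$ the allocation and payment
$$y_i(v)=\nabla_{v_i}U(v)=\mathbb E\,Y(z),\qquad \pi_i(v)=\langle v_i,y_i(v)\rangle-U(v)+U(0,v_{-i}).$$
The function $U$ is convex and nondecreasing in $v_i$. Hence the rule is truthful and $0\le\pi_i\le\langle v_i,y_i\rangle$.

The law of $z$ is $2L^{19}$-Lipschitz in $v$, as a map into $\ell_1$. So each $y_{ij}$ is $3L^{19}$-Lipschitz. Since $U$ is $L^9$-Lipschitz, $\pi_i/m$ is $L^{20}$-Lipschitz.

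**The chosen point is close and cheap.** The entropy of $z$ is at most $18m\log L\le L^2$. Therefore
$$\max_{z\in\mathcal Z}G(z;v)\le U(v)\le\mathbb E\,G(z;v)+L^{-8}.\tag{5}$$
Using the grid point nearest to $v_i$, we get $G(v_i;v)-\mathbb E\,G(z;v)\le(m+1)L^{-8}$.

On the other hand, (2) for $(\bar x,\bar p)$ gives, for every $z$,
$$G(v_i;v)-G(z;v)\ge-2mL^{-8}+\tfrac1{2L}\|z-v_i\|_2^2+L^{-6}\big(c(z)-c(v_i)\big).$$
Combining the two bounds,
$$\tfrac1{2L}\,\mathbb E\|z-v_i\|_2^2+L^{-6}\big(\mathbb E\,c(z)-c(v_i)\big)\le L^{-7}.$$
It follows that $\mathbb E\,c(z)\le c(v_i)+1/L$ and $\mathbb E\|z-v_i\|_1\le\sqrt{6mL^{-5}}\le L^{-2}$. Since $w$ is $L$-Lipschitz,
$$\big\langle w(v),\mathbb E\,\bar\phi_i(z,v_{-i})\big\rangle\le\mathbb E\,c(z)+\tfrac1L\le\langle w(v),\bar\phi_i(v)\rangle+\tfrac2L.\tag{6}$$

**Comparing outcomes.** By definition, $y_{ij}\le\mathbb E\,\bar x_{ij}(z,v_{-i})+1/L$. By (5) and $U(0,v_{-i})\ge-\Pi(0)$,
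$$\pi_i\ge\mathbb E\,\Pi(z)-\Pi(0)-L^{-8}\ge(1-\tfrac1L)\,\mathbb E\,\bar p_i(z,v_{-i})-2L^{-6}-(m+1)L^{-8}.$$
Hence $\psi_i(v)\le\mathbb E\,\bar\phi_i(z,v_{-i})+2/L$ in every coordinate. As $w(v)\in\Delta$, the lemma follows from (6). ∎

## B Proofs of Theorems 1 and 2

### B.1 Bounding Term I

Let $L=L(\epsilon/3)$. Partition $V^n$ into $A=\lceil3n^2m^2L/\epsilon\rceil^{nm}$ equal cubes. On each cube, the total payment of any auction in $\mathcal M_L$ varies by at most $\epsilon/3$. The expected total variation distance between the empirical and true cube probabilities is at most $\frac12\sqrt{A/N}$.

Since $\widehat M$ maximizes empirical revenue, $\mathbb E\,\mathrm{Rev}_{\widehat D}(\widehat M)\ge\mathrm{OPT}_L(D)$. Therefore
$$\text{Term I}\le\mathbb E\sup_{M\in\mathcal M_L}\big(\mathrm{Rev}_{\widehat D}(M)-\mathrm{Rev}_D(M)\big)\le\frac\epsilon3+\frac m2\sqrt{\frac AN}.\tag{7}$$

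### B.2 Bounding Term II: proof of Theorem 1

Use the parameters in (3). Let $\mathcal Y$ be the set of truthful $L_K$-Lipschitz rules, which need not satisfy (1). It is convex and compact. Let $\mathcal N$ be the convex set of distributions on $V^n\times\{0,\dots,m\}$ whose restriction to $V^n\times\{0\}$ is a multiple of $D$.

Set $t_0=-\mathrm{Rev}_D(M)/m$ and $t_1=\dots=t_m=1$. For outcome vectors $\psi=(\psi_i)$, define
$$F(\psi,\nu)=\mathbb E_{(Z,I)\sim\nu}\Big[\sum_i\psi_{iI}(Z)-t_I\Big].$$

Fix $\nu\in\mathcal N$, and take $k$ and $w$ from Lemma 2. Apply Lemma 1 with $h=L_k^{-8}\ge1/L_K$ to obtain $\bar\phi$. It respects the supply and keeps the revenue, so $F(\bar\phi,\nu)\le0$. Apply Lemma 3 with $L=L_k$ to obtain $\psi\in\mathcal Y$.

Both $\bar\phi_i$ and $\psi_i$ have $L_{k+1}$-Lipschitz coordinates. Hence
$$\mathbb E\,\psi_{iI}(Z)\le\mathbb E\langle w,\psi_i\rangle+\eta\le\mathbb E\langle w,\bar\phi_i\rangle+2\eta\le\mathbb E\,\bar\phi_{iI}(Z)+3\eta.$$
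Summing over $i$ gives $F(\psi,\nu)\le3n\eta$.

We now use the minimax theorem [25]. If $F$ is affine in each argument and continuous in the first, $\mathcal Y$ is compact and convex, and $\mathcal N$ is convex, then $\min_{\mathcal Y}\sup_{\mathcal N}F=\sup_{\mathcal N}\min_{\mathcal Y}F$. So a single rule in $\mathcal Y$ has $F\le3n\eta$ for all $\nu$.

Taking $\nu$ to be a point mass with $I\ge1$ shows that this rule allocates at most $1+3n\eta$ of every item at every profile. Taking $Z\sim D$ and $I=0$ shows that its revenue is at least $\mathrm{Rev}_D(M)-3nm\eta$.

Divide all allocations and payments by $1+3n\eta$. The result belongs to $\mathcal M_{L_K}$. Since $\mathrm{Rev}_D(M)\le m$, its revenue is at least $\mathrm{Rev}_D(M)-6nm\eta=\mathrm{Rev}_D(M)-\epsilon$. ∎

### B.3 Completing the proof of Theorem 2

By Theorem 1, Term II is at most $\epsilon/3$. By (7), Term I is at most $\epsilon/2$ when $N\ge9m^2A/\epsilon^2$. Finally, $\log\log L(\epsilon/3)=O(n^2m^3/\epsilon^2)$. ∎

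## C Proof of Theorem 3

### C.1 Preliminaries

Notation in this appendix is independent of Appendices A and B. There are two bidders. Values lie in $[0,\Lambda]$ until we normalize them in Section C.6.

In a truthful auction, for a fixed rival type,
$$u_i(v_i')\ge u_i(v_i)+\langle v_i'-v_i,x_i(v_i)\rangle.\tag{8}$$
Hence $u_i$ is convex, and $\langle v_i'-v_i,\,x_i(v_i')-x_i(v_i)\rangle\ge0$.

A $\gamma$-truthful auction on a finite product $T_1\times T_2$ extends to all profiles, as follows. A bidder whose rival reports outside $T_{-i}$ receives and pays nothing. If only bidder $i$ reports outside $T_i$, she receives her favorite among the null outcome and the outcomes of the types in $T_i$. So it suffices to define auctions on the support.

### C.2 From constraint systems to auctions

A *system* gives each bidder her own set of *circuit items*, whose allocation to her we denote by $\xi_i$. It also lists $C$ constraints
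$$\chi_{1c}(\xi_1)+\chi_{2c}(\xi_2)\le0,\qquad c\in[C],$$
where each $\chi_{ic}$ is affine and maps the unit cube into $[-1,1]$.

Fix $\omega\le1/2$. A *probe* of bidder $i$ is a pair $(b,\Gamma)$. Here $b\ge0$ is a vector on her circuit items with $\|b\|_1\le\omega$, and $\Gamma\subseteq[C]$ is the set of constraints that the probe *enables*.

A *solution* on a product of two finite sets of probes assigns allocations $\xi_i$ and prices $\varphi_i\ge0$ to each pair of probes, subject to two conditions:

- Each probe maximizes $\langle b,\xi_i\rangle-\varphi_i$ by reporting truthfully, and the maximum is nonnegative.
- Every constraint enabled by both probes holds.

We now turn a system into an auction problem. Write
$$\ell_{ic}(\xi)=\tfrac12\big(1+\chi_{ic}(\xi)\big)=\langle d_{ic},\xi\rangle+e_{ic}.$$
Then $\ell_{ic}\in[0,1]$ on the cube, $\|d_{ic}\|_\infty\le1$ and $e_{ic}\in[0,1]$.

Add one *shared item* for each constraint. For each bidder, add one *ticket*, $C$ *vouchers* and $C$ *tags*. Let $m_1$ be the total number of items and let $\Lambda=3m_1+2$. Fix $\delta>0$ with $2\delta(C+1)\le\omega$. Bidder $i$ has the following types.

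| Item | Anchor $f$ | Probe $(b,\Gamma)$ | Guard $g_c$, for $c\in[C]$ |
|---|---|---|---|
| own circuit item $k$ | $1$ | $1+b_k$ | $1+d_{ic,k}$ |
| rival's circuit item | $3$ | $3$ | $3$ |
| shared item $c'$ | $1$ | $1$ | $1-\mathbf 1[c'=c]$ |
| own ticket | $1$ | $2$ | $1+e_{ic}$ |
| rival's ticket | $1+\delta$ | $1-\delta$ | $1+\delta$ |
| own voucher $c'$ | $1$ | $1$ | $1+2\cdot\mathbf 1[c'=c]$ |
| rival's voucher $c'$ | $1+\delta$ | $1+\delta$ if $c'\in\Gamma$, otherwise $1-\delta$ | $1+\delta$ |
| own tag $c'$ | $0$ | $0$ | $\Lambda\cdot\mathbf 1[c'=c]$ |
| rival's tag | $0$ | $0$ | $0$ |

Let $\beta=\delta/(8C)$ and $\alpha\le1/4$. Given finitely supported distributions $G=(G_1,G_2)$ on probes, define $D_G$ as follows. Independently for each $i$, bidder $i$ is a probe drawn from $G_i$ with probability $\alpha$, and is each guard with probability $\beta$. Otherwise she is the anchor, which has probability at least $1/2$.

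**Lemma 4.** *One can attach a number $R(G)$ to each $G$, and $[0,1]$-valued functions $\mathrm{err}_i$ of the rival's probe to each truthful auction $M$, such that the following hold.*

*(a) If the system has a solution on the support of $G_1\times G_2$, then $\mathrm{OPT}(D_G)\ge R(G)-3m_1\alpha^2$.*

*(b) $\mathrm{Rev}_{D_G}(M)\le R(G)-\alpha\beta\sum_i\mathbb E_{G_{-i}}\mathrm{err}_i$.*

*(c) At any pair of probes $(v_1,v_2)$, $M$ violates each constraint enabled by both by at most*
$$2\,\mathrm{err}_1(v_2)+2\,\mathrm{err}_2(v_1)+8\omega.$$

*Proof.* Let $W(v)$ be the maximum welfare at $v$, and define
$$R(G)=\mathbb E_{D_G}W-\alpha\beta\sum_i\mathbb E_{(b',\Gamma')\sim G_{-i}}\sum_{c\notin\Gamma'}(1+e_{ic}).$$

**Part (a).** Suppose first that at least one bidder is not a probe. Give each item to a bidder who values it most, and leave it unsold if both value it at zero. Break ties in favor of a non-probe, and then in favor of bidder 1. Each bidder pays her full value, with one exception: a guard $g_c$ facing a probe that does not enable $c$ receives a discount of $1+e_{ic}$.

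Suppose next that both bidders are probes. Bidder $i$ receives $\xi_i$ from the solution and her own ticket. She also receives $\ell_{ic}(\xi_i)$ of each shared item $c$ that her rival enables. She pays the anchor's value for this allocation plus $\varphi_i$. The constraints of the system give (1).

At a pair of probes $W\le3m_1$, so the revenue is at least $R(G)-3m_1\alpha^2$. All payments and utilities are nonnegative. It remains to check deviations.

*Imitating a guard.* Any other type obtains at most $3m_1-\Lambda+2=0$, because she pays for the guard's tag.

*Imitating an anchor or a probe, when the rival is not a probe.* Such a report can win only the rival's circuit items, shared items, the rival's ticket or vouchers at price $1+\delta$, and the bidder's own ticket at price $2$. Each is priced at the largest value that any of her types has for it. The deviation yields at most $0$.

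*Imitating an anchor or a probe, when the rival is a probe $(b',\Gamma')$.* The anchor receives the rival's circuit items and vouchers, all shared items, her own ticket, and her own vouchers outside $\Gamma'$. The utilities from the two kinds of report are as follows.

| True type | Reporting the anchor | Reporting a probe with outcome $(\xi_i,\varphi_i)$ |
|---|---|---|
| anchor | $0$ | $-\varphi_i$ |
| probe $(b,\Gamma)$ | at most $1$ | $1+\langle b,\xi_i\rangle-\varphi_i$ |
| guard $g_c$ | $e_{ic}-1+2\cdot\mathbf 1[c\notin\Gamma']$ | $\ell_{ic}(\xi_i)\mathbf 1[c\notin\Gamma']-\varphi_i$ |

No entry exceed the truthful utility. For a probe this follows from the definition of a solution. For a guard, the truthful utility is $(1+e_{ic})\mathbf 1[c\notin\Gamma']$.

**Part (b).** Fix $i$ and a rival probe $v'=(b',\Gamma')$. Let $\Delta_i\ge0$ be the welfare that $M$ loses, relative to $W$, at the profile $(f,v')$. At this profile, let $\xi^f$, $\tau$ and $\rho_c$ be the anchor's allocations of her own circuit items, her ticket and her voucher $c$. For $c\notin\Gamma'$, the table of values gives
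$$\Delta_i\ge2\|\xi^f\|_1+\delta(1-\tau)+\delta(1-\rho_c).$$
The bound $\Delta_i\ge\delta(1-\tau)$ holds in any case. By (8), for $c\notin\Gamma'$,
$$u_i(g_c)\ge-\|\xi^f\|_1-1+e_{ic}\tau+2\rho_c\ge1+e_{ic}-2\Delta_i/\delta.$$

Define
$$H_i(v')=\tfrac12\Delta_i+\beta\sum_c\Big(u_i(g_c)-(1+e_{ic})\mathbf 1[c\notin\Gamma']\Big).$$
By the choice of $\beta$,
$$H_i(v')\ge\tfrac14\Delta_i+\beta\sum_{c\in\Gamma'}u_i(g_c)\ge\beta\Big(1-\tau+\sum_{c\in\Gamma'}u_i(g_c)\Big)\ge0.\tag{9}$$

Revenue equals welfare minus utilities. Keep only the welfare lost at anchor–probe profiles, and the guards' utilities at guard–probe profiles. This gives
$$\mathrm{Rev}_{D_G}(M)\le R(G)-\alpha\sum_i\mathbb E_{G_{-i}}H_i.$$
Part (b) follows with $\mathrm{err}_i=\min\{1,H_i/\beta\}$.

**Part (c).** Let $v$ be any probe of bidder $i$, and let $c\in\Gamma'$. Let $z_{ic}$ be her allocation of shared item $c$ at $(v,v')$. Applying (8) from $f$ to $v$ gives
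$$u_i(v)\ge\tau-2\delta(C+1)\ge\tau-\omega.$$
Applying (8) from $v$ to $g_c$ gives
$$u_i(g_c)\ge u_i(v)+\langle d_{ic},\xi_i\rangle-\omega-z_{ic}-(1-e_{ic}).$$
Together with (9), these yield $\ell_{ic}(\xi_i)\le z_{ic}+H_i(v')/\beta+2\omega$.

Add this for the two bidders and use $z_{1c}+z_{2c}\le1$. We get $\chi_{1c}+\chi_{2c}\le2(H_1+H_2)/\beta+8\omega$. Since also $\chi_{1c}+\chi_{2c}\le2$, part (c) follows. ∎

### C.3 The equality circuit

**Parameters.** Fix $J\ge2$ and a prime $P\in[40J,80J]$. Let $q_0=2^{k_0}$ be the least power of two that is at least $200PJ$. For $j\ge1$, set
$$k_j=\lfloor5k_{j-1}/4\rfloor,\qquad q_j=2^{k_j},\qquad Q_j=q_{j-1}^{20}.$$
Since $k_j-4\ge\frac54(k_{j-1}-4)$ and $k_0\ge14$, we have $k_J\ge10(5/4)^J$.

A *track* is a point of $\mathbb F_P^2$. To the track $r=(r',r'')$ associate the line
$$\mathcal B_r=\{(s,\ r's+r''):s\in\mathbb F_P\}.$$
Each line has $P$ tracks, and distinct lines share at most one. Fix one track $r_J$.

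Identify each label $\lambda\in\{0,\dots,Q_j-1\}$ with a polynomial of degree less than $20$ over the field of size $q_{j-1}$. Evaluating it at $P$ distinct points gives one symbol $\mathrm{code}_l(\lambda)\in\{0,\dots,q_{j-1}-1\}$ for each track $l$ of a line. Distinct labels agree on at most $19$ tracks of that line.

**Registers.** At level $j\in[J]$, one bidder is the *leader* and the other is the *follower*. The roles alternate with $j$. For each level $j$ and track $r$, the leader owns two registers $\mathsf L_{j,r}$ and $\mathsf S_{j,r}$, and the follower owns one register $\mathsf F_{j,r}$. We call $\mathsf S_{j,r}$ and $\mathsf F_{j,r}$ *output registers*.

Set $\omega=1/(800J)$ and $\kappa=\omega/(6JP^2)$. The registers have *scales*
$$s^{\mathsf L}_j=\frac{\kappa}{Q_j},\qquad s^{\mathsf S}_j=\frac{\kappa\,q_0q_j^2}{Q_j^2},\qquad s^{\mathsf F}_j=\frac{\kappa}{q_0q_jQ_{j+1}}.$$
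For $j\ge2$, they satisfy
$$s^{\mathsf L}_j=q_0q_{j-1}s^{\mathsf F}_{j-1},\qquad s^{\mathsf F}_j\ge q_0q_{j-1}s^{\mathsf S}_{j-1}.\tag{10}$$
The inequality is equivalent to $40k_{j-2}\ge3k_0+3k_{j-1}+21k_j$. It holds because $3+3\cdot\frac54+21\cdot\frac{25}{16}<40$.

Each register consists of two circuit items, a *position item* and a *signal item*. A probe gives the register a position $y\in\frac12\mathbb Z_{\ge0}$ and a margin $\mu\in\{0,1\}$. If the register has scale $s$, the two entries of $b$ are $sy$ and $s\mu/4$. We write $\sigma(\mathsf R)$ for the allocation of the signal item of register $\mathsf R$ to its owner.

**Constraints.** For every track $r$, the system contains
$$\begin{aligned}
&\text{start}(r,\lambda): && \sigma(\mathsf L_{1,r})\ge1, && \text{one copy for each }0\le\lambda<Q_1;\\
&\text{gate}: && \sigma(\mathsf L_{j,r})\ge\frac{\sum_{l\in\mathcal B_r}\sigma(\mathsf S_{j-1,l})-20}{P-20}, && 2\le j\le J;\\
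&\text{links}: && \sigma(\mathsf F_{j,r})\ge\sigma(\mathsf L_{j,r}),\quad\sigma(\mathsf S_{j,r})\ge\sigma(\mathsf F_{j,r}), && 1\le j\le J.
\end{aligned}$$
It also contains the *top* constraint $\sigma(\mathsf S_{J,r_J})\le0$. All of these have the form required in Section C.2. Every probe enables the gates, the links and the top constraint.

Set $\delta=s^{\mathsf F}_1/q_0$. Since $C+1\le2P^2Q_1$, we have $2\delta(C+1)\le\omega$.

**Probes.** For $j\ge2$, a bidder *writes $(r,\lambda)$ at level $j$* by moving her level-$(j-1)$ output register on each track $l\in\mathcal B_r$ to position $\mathrm{code}_l(\lambda)$. For $j=1$, she writes $(r,\lambda)$ by enabling $\text{start}(r,\lambda)$.

Given a *top label* $y_J\in\{0,\dots,q_J-1\}$, we generate random pairs of probes $v^{3J},v^{3J-1},\dots,v^0$. The first pair $v^{3J}$ is defined as follows.

- All margins are $1$, and no start constraint is enabled.
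- The registers $\mathsf S_{J,r_J}$ and $\mathsf F_{J,r_J}$ have position $y_J$. All other output registers have position $1/2$.
- Each $\mathsf L_{j,r}$ has an independent position $t_{j,r}$, uniform on $\{q_j+\frac12,\ q_j+\frac32,\ \dots,\ Q_j-q_j-\frac12\}$.

For $j=J,\dots,1$, let $r=r_j$. Round $t_{j,r}$ at random to one of its two neighbors in $y_j+q_j\mathbb Z$, preserving the mean, and call the result $\lambda_j$. Then make three moves.

1. The leader sets the margin of $\mathsf S_{j,r}$ to $0$ and moves $\mathsf L_{j,r}$ to position $\lambda_j$. This gives $v^{3j-1}$.
2. The follower sets the margin of $\mathsf F_{j,r}$ to $0$ and writes $(r,\lambda_j)$ at level $j$. This gives $v^{3j-2}$.
3. The leader sets the margin of $\mathsf L_{j,r}$ to $0$ and writes $(r,\lambda_j)$ at level $j$. This gives $v^{3j-3}$.

If $j\ge2$, draw $r_{j-1}$ uniformly from $\mathcal B_r$, and set $y_{j-1}=\mathrm{code}_{r_{j-1}}(\lambda_j)$.

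Each of the $6JP^2$ circuit items has entry at most $\kappa$, so these are valid probes. Let $G_i^y$ be the law of bidder $i$'s probe at a uniformly random one of the $3J+1$ steps, when the top label is $y$.

### C.4 Different labels admit a solution

**Lemma 5.** *Let $Y_1$ and $Y_2$ be disjoint sets of top labels. Let $T_i$ be the union of the supports of $G_i^y$ over $y\in Y_i$. Then the system has a solution on $T_1\times T_2$.*

*Proof.* By construction, every probe has the following properties.

- If $\mathsf L_{j,r}$ has an integer position $\lambda$, then $\mathsf S_{j,r}$ has position $\lambda\bmod q_j$.
- At each level $j$, at most one pair $(r,\lambda)$ has been written. For $j\ge2$, only the written output registers of level $j-1$ have integer positions. So the pair can be read from the probe.
- If $(r,\lambda)$ has been written at level $j$, then a leader has $\mathsf L_{j,r}$ at position $\lambda$, and a follower has $\mathsf F_{j,r}$ at position $\lambda\bmod q_j$.

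Give each register at most one integer *aim* $g$, determined by the rival's probe.

- $\mathsf L_{j,r}$ has aim $\lambda$ if the follower has written $(r,\lambda)$ at level $j$.
- $\mathsf F_{j,r}$ has aim $\lambda\bmod q_j$ if $\mathsf L_{j,r}$ has an integer position $\lambda$.
- $\mathsf S_{j,r}$ has aim $y$ if $\mathsf F_{j,r}$ has an integer position $y$.

A register without an aim receives nothing. A register with aim $g$ and scale $s$ is offered three options, and prices add across registers.

| Position item | Signal item | Price | Utility divided by $s$ |
|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ |
| $1/2$ | $1$ | $sg/2$ | $(y-g)/2+\mu/4$ |
| $1$ | $0$ | $sg$ | $y-g$ |

Select the middle option if $y=g$, and the better of the other two otherwise. This choice is optimal, because $y\ne g$ implies $|y-g|\ge1/2$. So the incentive condition holds. Each signal is $1$ if the position equals the aim, and $0$ otherwise.

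The links follow from the three properties. If both probes enable $\text{start}(r,\lambda)$, then $\mathsf L_{1,r}$ has position and aim $\lambda$, so that constraint holds.

The right side of a gate is at most $1$. It is positive only if the two bidders have equal integer output positions on more than $20$ tracks of $\mathcal B_r$. In that case both have written track $r$, because distinct lines share at most one track. Their labels are equal, because distinct labels agree on at most $19$ tracks. Hence $\sigma(\mathsf L_{j,r})=1$.

Finally, $\sigma(\mathsf S_{J,r_J})=0$ because the top labels differ. This is the only use of disjointness. ∎

### C.5 Equal labels force an error

**Lemma 6.** *For every truthful auction and every top label $y$,*
$$\bar e:=\sum_i\mathbb E_{G_{-i}^y}\mathrm{err}_i\ge\frac1{20J}.$$

*Proof.* At $v^s$, take the largest violation among the constraints enabled by both probes, or zero if there is none. Let $\nu_s$ be its expectation. Lemma 4(c) gives
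$$\sum_{s=0}^{3J}\nu_s\le(3J+1)(2\bar e+8\omega)\le8J\bar e+0.04.\tag{11}$$

Write $\sigma^s$ for the signals at $v^s$. Let
$$a_0=0,\qquad a_j=1-\mathbb E\,\sigma^{3j}(\mathsf S_{j,r_j}).$$
Fix $j$ and suppress the subscript $(j,r_j)$ on registers. We follow the three moves in reverse.

*The gate.* For $j\ge2$, the track $r_{j-1}$ is uniform in $\mathcal B_{r_j}$ given $v^{3j-3}$ and $r_j$. Therefore
$$1-\mathbb E\,\sigma^{3j-3}(\mathsf L)\le\frac{P}{P-20}\,a_{j-1}+\nu_{3j-3}.\tag{12}$$
For $j=1$, this is the start constraint.

*Undoing moves 3 and 2.* In each case one bidder raises the value of a signal item by $s/4$, where $s$ is its scale, and erases what she wrote. By (10), the erasure changes her values by at most $Ps/q_0$ in $\ell_1$. For $j=1$, the change is $2\delta$, which obeys the same bound. The monotonicity consequence of (8) gives
$$\sigma^{3j-2}(\mathsf L)\ge\sigma^{3j-3}(\mathsf L)-\frac{4P}{q_0},\qquad \sigma^{3j-1}(\mathsf F)\ge\sigma^{3j-2}(\mathsf F)-\frac{4P}{q_0}.\tag{13}$$

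*Undoing move 1.* Condition on all choices made at levels above $j$, and on all initial positions except $t=t_{j,r_j}$. Then $t$ is still uniform, and the follower's probe is fixed.

Let $u(t,\mu)$ be the leader's utility as a function of the position of $\mathsf L$ and the margin of $\mathsf S$. Let $\sigma(t,\mu)$ be the corresponding signal of $\mathsf S$, and let $h=s_j^{\mathsf S}/4$. By (8),
$$h\,\sigma(t,1)\ge u(t,1)-u(t,0),\qquad u(\lambda_j,1)-u(\lambda_j,0)\ge h\,\sigma(\lambda_j,0).$$
Jensen's inequality gives $\mathbb E\,u(\lambda_j,0)\ge\mathbb E\,u(t,0)$. Hence
$$h\,\mathbb E\big[\sigma(\lambda_j,0)-\sigma(t,1)\big]\le\mathbb E\big[u(\lambda_j,1)-u(t,1)\big].$$

The right side is the average gap between the convex function $u(\cdot,1)$ and its linear interpolation on $y_j+q_j\mathbb Z$. On each interpolation interval, the gap is at most $q_j$ times the increase of the slope across that interval. These increases sum to at most $s_j^{\mathsf L}$, because allocations lie in $[0,1]$. Each interval contains $t$ with probability at most $q_j/(Q_j-2q_j)\le2q_j/Q_j$.

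The average gap is therefore at most $2q_j^2s_j^{\mathsf L}/Q_j=8h/q_0$. We conclude that
$$\mathbb E\,\sigma^{3j}(\mathsf S)\ge\mathbb E\,\sigma^{3j-1}(\mathsf S)-\frac8{q_0}.\tag{14}$$

*Combining the steps.* Join (12), (13) and (14) using the links at $v^{3j-2}$ and $v^{3j-1}$. Since $(8P+8)/q_0\le1/(20J)$,
$$a_j\le\frac P{P-20}\,a_{j-1}+\nu_{3j-3}+\nu_{3j-2}+\nu_{3j-1}+\frac1{20J}.$$
As $P\ge40J$, we have $(P/(P-20))^J\le2$. Thus $a_J\le2\sum_{s<3J}\nu_s+0.1$.

The top constraint gives $1-a_J\le\nu_{3J}$. So $\sum_s\nu_s\ge0.45$, and (11) finishes the proof. ∎

### C.6 Completing the proof of Theorem 3

Set $\alpha=\beta/(240m_1J)$ and $\epsilon_1=\alpha\beta/(80J)$. The quantities $m_1$, $\Lambda$ and $1/\epsilon_1$ are all bounded by a fixed polynomial in $J$.

**Part (i).** Draw independent uniform bits $z_a$, for $0\le a<q_J/2$. Define $G_1$ by drawing $a$ uniformly and then sampling from $G_1^{2a+z_a}$. Define $G_2$ in the same way from $G_2^{2a+1-z_a}$. The two sets of top labels are disjoint. By Lemmas 4(a) and 5,
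$$\mathrm{OPT}(D_G)\ge R(G)-3m_1\alpha^2.$$

Consider a learner with $N\le q_J/(320J)$ samples. Generating these samples uses at most $2N$ indices $a$. Given the set of indices used, the learner's output is independent of $z_a$ for each unused $a$. For such an index, the expectation of $\mathrm{err}_i$ is unchanged if we average over both labels $2a$ and $2a+1$.

The used indices form a fraction at most $4N/q_J$, and $0\le\mathrm{err}_i\le1$. Lemma 6 therefore gives
$$\mathbb E\sum_i\mathbb E_{G_{-i}}\mathrm{err}_i\ge\frac1{20J}-\frac{8N}{q_J}\ge\frac1{40J}.$$
By Lemma 4(b), for some choice of the bits, the learner's expected loss is at least
$$\frac{\alpha\beta}{40J}-3m_1\alpha^2=\epsilon_1.$$

**Part (ii).** Give both bidders the same top label. By Lemmas 4(b) and 6,
$$\mathrm{OPT}(D_G)\le R(G)-\frac{\alpha\beta}{20J}.$$
Modify the assignment in Lemma 5 so that $\mathsf S_{J,r_J}$ never selects its middle option. All constraints now hold. Each probe has nonnegative utility and is within $s_J^{\mathsf S}\le1/q_J$ of its best report.

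The construction of Lemma 4(a) then gives a $(1/q_J)$-truthful auction with revenue at least $R(G)-3m_1\alpha^2$. This is more than $\mathrm{OPT}(D_G)+\epsilon_1$.

**Normalization.** Replace each item by $B=\lceil2\Lambda/\epsilon_1\rceil$ copies, each worth $1/\Lambda$ times the original. All values now lie in $[0,1]$.

Our auctions transfer to the new instance by treating the copies alike, multiplying payments by $B/\Lambda$, and extending as in Section C.1. Conversely, a truthful auction for the new instance gives one for the old, by averaging allocations over copies and multiplying payments by $\Lambda/B$. So both revenue gaps become at least $2$, and the incentive error in part (ii) becomes at most $B/q_J$.

The number of items is $Bm_1\le J^{c_1}$ for an absolute constant $c_1$. Given a large $m$, take $J=\lfloor m^{1/c_1}\rfloor$, and add items and bidders with value zero as needed. Since $q_J\ge2^{10(5/4)^J}$, both parts hold with any $c_0<1/c_1$. ∎
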